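# On the Sample Complexity of Prompt-tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak, Rawat, Soltanolkotabi and Thrampoulidis proved that three gradient steps train prompt-attention on contextual mixture data from about $d(Q/\zeta W)^4$ examples. Here $d$ is the dimension, $\zeta$ is the fraction of the $T$ tokens that are relevant, and $Q,W$ are the strengths of the context and label signals. We improve this result and determine the optimal sample size. (1) Under weaker hypotheses, the same three steps succeed with a sample size whose leading term is $d/(\zeta^2TQ^2W^2)$, up to logarithms. (2) For Gaussian noise and random signal directions, one-pass gradient methods with $o(d/(Q^2+W^2))$ updates have a sharp threshold at
$$n_\star=\frac{\sqrt e\,(1-\zeta)\,d}{\zeta^2\,T\,(Q^4+W^4)}.$$
Below it, the best relevance score is asymptotically $\sqrt{-2\log(1-n/n_\star)}$, whatever the loss and step sizes. Above it, the signals can be recovered. When relevant tokens are sparse and the context is strong enough to single them out, the best test error drops from $1/2$ to $0$ at $n_\star$.

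## 1 Introduction

Prompt-tuning adapts a frozen transformer by training a few vectors that steer its attention. It is especially attractive when labeled data are scarce, so the number of examples it needs is a basic quantity. Oymak et al. [1] studied this number for *prompt-attention*, a one-layer model of prompt-tuning. Their main theorem shows that three gradient steps give a prompt that selects the relevant tokens and a head that classifies them. However, their sample requirement grows with the strength of the context, and its leading term does not improve with the number of tokens. This raises a first question:

> *Do longer sequences and stronger context make the prompt easier to learn?*

Attention also creates feedback. A slightly better prompt puts more weight on relevant tokens, which makes the next gradient more informative. A single prompt update cannot exploit this, so we also ask:

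> *What is the smallest sample size at which any one-pass gradient method can learn the prompt?*

**Contributions.**

- We strengthen the main theorem of [1] for the same algorithm (Theorem 1). The leading term of the sample size falls by a factor $TQ^6/(\zeta^2W^2)$, up to logarithms. We also remove the symmetry assumption on the noise, the lower bound on $W$, and the requirement that the two signals be weakly correlated.
- We prove a lower bound for one-pass gradient methods with arbitrary losses, step sizes and memory, and match it, including the constant, with an explicit method (Theorem 2).
- We find the optimal learning curve below the threshold and deduce an all-or-nothing transition in test error (Corollary 1).

**Related works.** The model, data distribution and three-step algorithm are those of [1], as is the route from relevance scores to features to test error. We know of no later improvement of their sample bound for this model. The closest subsequent work is by Barnfield, Cui and Lu [2]. In a related model whose relevant tokens are noisy, they show that oracle attention succeeds above signal strength $\sqrt{2\log T}$. They also compute the exact asymptotic error after two gradient steps and training of the head. Our results differ in two ways: (1) their learning analysis fixes $T$ and the signal strength, whereas both grow here; (2) they analyze one procedure, whereas we optimize over a class of procedures. Truong [3] proves almost-sure convergence of a stochastically trained query, without a sample bound. Other works study multi-head generalization [4], implicit bias [5], benign overfitting [6] and single-location regression [7]. Phase transitions for other attention models at fixed sequence length appear in [8, 9].

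Our lower bound draws on query lower bounds for planted Gaussian models [10] and on the theory of optimal first-order methods [11]. The idea that an exponential signal-to-noise recursion produces a sharp threshold comes from the hidden-clique analysis of Deshpande and Montanari [12]. The main new ingredient is a sharp bound on the information in one softmax gradient, uniform over all prompts and heads.

## 2 Problem setting

### 2.1 Model and data

For $X\in\mathbb R^{T\times d}$ with rows $x_t$ and parameters $\theta=(w,q)$, prompt-attention outputs
$$f_\theta(X)=\sum_t\phi_t\,w^\top x_t,\qquad \phi_t=\frac{e^{q^\top x_t}}{\sum_{t'}e^{q^\top x_{t'}}}.$$
Its gradients are
$$\nabla_wf_\theta=\sum_t\phi_tx_t,\qquad \nabla_qf_\theta=\sum_t\phi_t\,(w^\top x_t-f_\theta)\,x_t.\tag{1}$$

We use the core dataset model of [1]. The label $y$ is uniform on $\{\pm1\}$. A set $\mathcal R$ of $k=\zeta T$ tokens is relevant, the other $m=T-k$ tokens are i.i.d. noise independent of $y$, and
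$$x_t=\begin{cases}\mu_y:=q_\star+yw_\star,&t\in\mathcal R,\\ z_t,&t\notin\mathcal R.\end{cases}\tag{DATA}$$
The model is invariant under permutations of the tokens, so their positions may be adversarial. With a bias $b$, the test error is $\mathrm{ERR}=\mathbb P\big(y(f_\theta(X)-b)\le0\big)$.

Call an example **$\epsilon$-clean** for $q$ if
$$\phi_t\ge\frac{1-\epsilon}{k}\ \ (t\in\mathcal R),\qquad \phi_t\le\frac\epsilon T\ \ (t\notin\mathcal R),\qquad \Big\|\sum_t\phi_tx_t-\mu_y\Big\|\le\epsilon.$$
The **relevance score** of $q$ for class $y$ is $q^\top\mu_y/\|q\|$.

### 2.2 Training

**The three-step algorithm.** Let $\widehat{\mathcal L}_j(w,q)$ be the average of $\frac12(y-f_\theta(X))^2$ over a batch $\mathcal S_j$. Take independent batches with $|\mathcal S_1|=|\mathcal S_2|=n$ and $|\mathcal S_3|=|\mathcal S_4|=n'$, and set
$$\hat w_1=-\eta\nabla_w\widehat{\mathcal L}_1(0,0),\qquad \hat q_1=-\gamma\nabla_q\widehat{\mathcal L}_2(\hat w_1,0),\qquad \hat w_2=-\nabla_w\widehat{\mathcal L}_3(\hat w_1,\hat q_1).\tag{2}$$
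The output is $\theta=(\hat w_2,\hat q_1)$, with $b$ the average of $f_\theta$ over $\mathcal S_4$. The algorithm in [1] is the case $n'=n$.

**One-pass gradient learners.** Such a learner works in rounds. In each round it chooses a batch size and two parameter values $\theta^+,\theta^-$. For each fresh example $(X,y)$ in the batch, it observes $y$ and both gradients (1) at $\theta^y$. Finally it outputs $(\hat w,\hat q,\hat b)$. All its choices may depend arbitrarily on past observations and private randomness.

Since $f_\theta=w^\top\nabla_wf_\theta$, these observations determine the gradient of every differentiable loss. The class therefore contains (2) and single-epoch SGD, momentum and Adam. Some restriction on access to the data is necessary for a lower bound, because two raw examples with the same label reveal $\mu_y$ as their common row.

### 2.3 Assumptions and notations

We rescale the data so that the noise level is one.

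**Assumption 1.a.** $\mathbb Ee^{v^\top z}\le e^{\|v\|^2/2}$ for every $v\in\mathbb R^d$.

This gives $\mathbb Ez=0$ and $\Sigma:=\mathbb Ezz^\top\preceq I$. For sharp constants we specialize it.

**Assumption 1.b.** $z\sim\mathcal N(0,I)$.

In Section 3 the signals are deterministic and nonzero, with $Q=\|q_\star\|$, $W=\|w_\star\|$ and $\rho=q_\star^\top w_\star/(QW)$. In Section 4 they are random.

**Assumption 2.** The signals $q_\star\sim\mathcal N(0,Q^2I/d)$ and $w_\star\sim\mathcal N(0,W^2I/d)$ are independent. The positive parameters $Q,W,k,m$ are known and may depend on $d$. With
$$\Lambda:=Q^2+W^2,\qquad n_\star:=\frac{\sqrt e\,md}{k^2(Q^4+W^4)},$$
we have, as $d\to\infty$,
$$\Lambda\to\infty,\qquad\Lambda^2=o(d),\qquad\log d=o(m),\qquad\log^2d=o(n_\star).$$

**Notation.** $P_V$ is the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. The symbol $\lesssim$ hides absolute constants only. "With high probability" (w.h.p.) means with probability tending to one.

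## 3 Finite-sample analysis of three gradient steps

As $\eta\to0$, the population version of $\hat q_1$ points along $W^2q_\star+\rho QWw_\star$. The smaller of its two relevance scores is
$$r_\star:=\frac{(1+\rho^2)Q-2|\rho|W}{\sqrt{1+3\rho^2}}\le Q.$$
Our first theorem gives a sample size sufficient to reach a target score $r<r_\star$.

**Theorem 1 (Three gradient steps).** *Fix $\alpha\in(0,1)$. There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose Assumption 1.a holds, $W\le Q$ and $\zeta\le1-\alpha$. Let $1\le r\le r_\star-\alpha Q$, $p\ge2$ and $0<\epsilon\le c(W\wedge1)$. Suppose $n\ge p^2$ and*
$$n\ge Cp\left[\frac{(d+T)(r+\zeta^2r^2)}{\zeta^2TQ^2W^2}+\frac1{\zeta^2TW^2}+\frac{Q^2}{W^2}\right],\qquad n'\ge Cp\,\frac{Q^2}{W^2}.\tag{3}$$
*Run (2) with*
$$0<\eta\le\frac c{Q^2},\qquad\gamma\ge\frac{2}{\alpha^2\eta\zeta^2Q^2W^2}\log\frac{\sqrt d+3Q}{\zeta\epsilon}.$$
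*Then, with probability at least $1-Ce^{-p}-4n'Te^{-r^2/2}$ over the training data:*

1. ***Attention and features.** A fresh example is $\epsilon$-clean for $\hat q_1$ with probability at least $1-2Te^{-r^2/2}$.*
2. ***Test error.** $\mathrm{ERR}\le2Te^{-r^2/2}$.*

**Comparison with [1].** The main theorem of [1] has the same conclusions, with error $2Te^{-cQ^2}$. Its probability bound is nontrivial only when $n\gtrsim d(Q/\zeta W)^4$. Like ours, its proof treats $1-\zeta$ as a constant. It assumes symmetric noise, $Q>W\gtrsim1$, $|\rho|<W/Q$, and a further condition that implies $|\rho|W<Q/12$. The last inequality gives
$$r_\star\ge\frac{5/6+\rho^2}{\sqrt{1+3\rho^2}}\,Q\ge\sqrt{2/3}\,Q,$$
so Theorem 1 covers that setting. It also covers every fixed $|\rho|<1$, since $r_\star\ge(1-|\rho|)^2Q/2$.

The bracket in (3) is always $O(d(Q/\zeta W)^2)$ and is usually far smaller. Vanishing error needs only $r\asymp\sqrt{\log(n'T)}$. For $T\le d$, the term involving the dimension is then $d/(\zeta^2TQ^2W^2)$ up to logarithms, which decreases in both $T$ and $Q$.

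## 4 Sharp characterization of the sample complexity

**Theorem 2 (Main theorem: Sharp threshold).** *Suppose Assumptions 1.b and 2 hold. Fix $\nu\in(0,1)$ and $\epsilon\in(0,1)$.*

1. ***Below the threshold.** Consider any one-pass gradient learner that uses at most $\nu n_\star$ examples and $K=o(d/\Lambda)$ rounds. Let $P$ project onto $\mathrm{span}(\hat w,\hat q)$. Then w.h.p.*
$$\max_y\|P\mu_y\|^2\le2\log\frac1{1-\nu}+\epsilon,\qquad \mathrm{ERR}\ge\frac12-C_\nu\frac{1+k(W\wedge1)}{\sqrt m},$$
*where $C_\nu$ depends only on $\nu$.*

2. ***The learning curve is attained.** A learner with at most $\nu n_\star$ examples and $O(1)$ rounds finds unit vectors $u_\pm$ such that w.h.p. $u_y^\top\mu_y\ge\sqrt{2\log\frac1{1-\nu}}-\epsilon$ for both $y$.*

3. ***Above the threshold.** A learner with at most $(1+\epsilon)n_\star$ examples and $O(\log\Lambda)$ rounds finds $\tilde\mu_\pm$ with $\|\tilde\mu_y-\mu_y\|/\|\mu_y\|\to0$ in probability. If also $Q^2\ge(2+\epsilon)\log T$, then w.h.p. it recovers $q_\star,w_\star$ to any prescribed accuracy and outputs a prompt-attention classifier with $\mathrm{ERR}\le6Te^{-Q^2/2}$.*

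Since $\|\mu_y\|^2\approx\Lambda\to\infty$, Part 1 says that below $n_\star$ the learned parameters are asymptotically orthogonal to the signals. Parts 1 and 3 give the following.

**Corollary 1 (All or nothing).** *Suppose in addition that $Q^2\ge(2+\epsilon)\log T$ and $k(W\wedge1)=o(\sqrt m)$. With at most $(1-\epsilon)n_\star$ examples, every one-pass gradient learner with $o(d/\Lambda)$ rounds has test error at least $1/2-o(1)$ w.h.p. With $(1+\epsilon)n_\star$ examples, one such learner has test error $o(1)$ w.h.p.*

**Where the constant comes from.** Informally, at relevance score $a$, the gradients of one example measure $\mu_y$ in Gaussian noise. Their precision (inverse variance) is at most
$$\frac{k^2}{m}\cdot\frac2{\sqrt e}\,e^{a^2/2},$$
and a prompt of norm $(a+1)/2$ attains this. As a function of $\nu=n/n_\star$, the squared score $A=a^2$ then obeys $A'=2e^{A/2}$. The solution $A=-2\log(1-\nu)$ diverges at $\nu=1$. Appendices B and C prove the two directions.

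**How good are three steps?** Suppose $W\asymp Q$, $T\le d$ and $\zeta^2\sqrt{\log T}\le1$. At a fixed confidence level, (3) with $r\asymp\sqrt{\log T}$ asks for $O(n_\star\sqrt{\log T})$ examples, so (2) is nearly optimal. For an example with a weak label signal, take $T=d$, $k=d^{1/4}$, $W=1$, and $Q^2$ a large multiple of $\log d$:

| Result | Sample size |
|---|---|
| Main theorem of [1] | $d^4$, up to logarithms |
| Theorem 1, same algorithm | $O(d^{3/2}/\sqrt{\log d})$ |
| Theorem 2, necessary and sufficient | $(\sqrt e+o(1))\,d^{3/2}/Q^4$ |

**Remark 1 (Label-independent parameters).** If we require $\theta^+=\theta^-$, Part 1 still applies. Part 3 then holds with twice as many examples, and with no loss when $W=o(Q)$. See Appendix C.4.

## Discussion

Three gradient steps learn prompt-attention from far fewer examples than was known, and feedback through the softmax leads to an exact threshold. The optimal learner recombines gradients and is not plain SGD. Open questions include 1) the threshold of plain SGD, 2) lower bounds for multiple passes or for more than $d/\Lambda$ updates, and 3) the threshold when relevant tokens are noisy, as in [2]. Both the constant $\sqrt e$ and recovery to arbitrary accuracy use the noiseless relevant tokens of (DATA).

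## References

[1] S. Oymak, A. S. Rawat, M. Soltanolkotabi, C. Thrampoulidis. On the role of attention in prompt-tuning. ICML 2023. arXiv:2306.03435.

[2] N. Barnfield, H. Cui, Y. M. Lu. High-dimensional analysis of single-layer attention for sparse-token classification. arXiv:2509.25153.

[3] L. V. Truong. Asymptotic signal subspace recovery in softmax attention models. arXiv:2606.22406.

[4] P. Deora, R. Ghaderi, H. Taheri, C. Thrampoulidis. On the optimization and generalization of multi-head attention. arXiv:2310.12680.

[5] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596.

[6] R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746.

[7] P. Marion, R. Berthier, G. Biau, C. Boyer. Attention layers provably solve single-location regression. ICLR 2025.

[8] E. Troiani, H. Cui, Y. Dandi, F. Krzakala, L. Zdeborová. Fundamental limits of learning in sequence multi-index models and deep attention networks. ICML 2025.

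[9] L. Catteau, O. Duranthon, L. Zdeborová. Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228.

[10] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[11] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.

[12] Y. Deshpande, A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. Found. Comput. Math., 2015.

[13] A. K. Kuchibhotla, A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics. Inf. Inference, 2022. arXiv:1804.02605.

[14] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.

[15] B. A. Rogozin. An estimate for concentration functions. Theory Probab. Appl. 6 (1961), 94–97.

## A Finite-sample gradient analysis: Proof of Theorem 1

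### A.1 From relevance scores to features

**Lemma 1.** *Under Assumption 1.a, fix $y$, $r\ge1$ and $\epsilon\in(0,1)$. Suppose*
$$q^\top\mu_y-r\|q\|\ge\log\frac{\sqrt d+r+\|\mu_y\|}{\zeta\epsilon}.$$
*Then a fresh example with label $y$ is $\epsilon$-clean for $q$ with probability at least $1-2Te^{-r^2/2}$.*

*Proof.* By Chernoff's bound and Fact 2 (Appendix D), with the stated probability every noise token satisfies $q^\top z_t\le r\|q\|$ and $\|z_t\|\le\sqrt d+r$. For $t\notin\mathcal R$ we then have
$$\phi_t\le\frac{e^{q^\top(z_t-\mu_y)}}{k}\le\frac{\epsilon}{T(\sqrt d+r+\|\mu_y\|)}.$$
The relevant tokens share the remaining weight equally, and the feature error is $\sum_{t\notin\mathcal R}\phi_t(z_t-\mu_y)$. ∎

For the rest of this appendix, let $\kappa$ be a sufficiently small absolute multiple of $\alpha^2$. Take $c=\kappa$ and $C\ge\kappa^{-2}$. With $\delta=\sqrt{p/n}$ and $\Delta=\sqrt{1+d/T}$, condition (3) gives
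$$\delta\le\frac{\kappa W}Q,\qquad\frac\delta{\sqrt T}\le\kappa\zeta W,\qquad\delta\Delta\le\frac{\kappa\zeta QW}{\sqrt r},\qquad\delta\Delta\le\frac{\kappa QW}r.\tag{4}$$
Note that $1\le r\le Q$ and $\|\mu_y\|\le2Q$. We apply Fact 1 a bounded number of times, each with failure probability $e^{-p}$. Write $\bar z=T^{-1}\sum_{t\notin\mathcal R}z_t$, so that $\|v^\top\bar z\|_{L^s}\lesssim\sqrt{s/T}\,\|v\|$ for $s\ge2$.

### A.2 First gradient step

We have $\hat w_1=\eta\zeta u$, where
$$u=w_\star+\Big(\frac1n\sum_iy_i\Big)q_\star+\frac1{\zeta n}\sum_iy_i\bar z_i.$$
Let $\Pi=\mathrm{span}(q_\star,w_\star)$ and $V=\Pi+\Sigma\Pi$, so $\dim V\le4$. Fact 1 and (4) give
$$\|P_V(u-w_\star)\|\lesssim\delta Q+\frac{\delta}{\zeta\sqrt T}\lesssim\kappa W,\qquad\|u\|\lesssim W+\frac{\delta\Delta}\zeta\lesssim\frac{QW}{\sqrt r}.\tag{5}$$
In particular,
$$|\mu_y^\top u|\lesssim QW,\qquad\|P_\Pi\Sigma u\|\lesssim W.\tag{6}$$
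Unlike the analysis in [1], this does not require $u$ to be close to $w_\star$ in norm. We condition on (5) from now on.

### A.3 Second gradient step

Set $B=\zeta QW^2$ and $g_\star=\zeta(1-\zeta)(W^2q_\star+\rho QWw_\star)$. Direct computation gives
$$\|g_\star\|=(1-\zeta)B\sqrt{1+3\rho^2}\ge\alpha B,\qquad \min_y\mu_y^\top g_\star=r_\star\|g_\star\|.$$

**Lemma 2.** *Write $\hat q_1=\gamma\eta\zeta\hat g$. With probability $1-O(e^{-p})$,*
$$\|P_\Pi(\hat g-g_\star)\|\lesssim\kappa B,\qquad\|\hat g-g_\star\|\lesssim\kappa BQ/r.$$

*Proof.* Let $\bar x=\zeta\mu_y+\bar z$ be the mean token. By (1), $\hat g$ is the average over $\mathcal S_2$ of $\varrho Hu$, where
$$\varrho=y-\eta\zeta u^\top\bar x,\qquad H=X^\top X/T-\bar x\bar x^\top.$$
By (5), (6) and $\eta\le\kappa/Q^2$,
$$\|\varrho-y\|_{L^s}\lesssim\sqrt s\,\kappa\zeta W/Q,\qquad\|\varrho\|_{L^s}\lesssim\sqrt s.\tag{7}$$
Put $D=T^{-1}\sum_{t\notin\mathcal R}z_tz_t^\top-\bar z\bar z^\top$, so that $\mathbb ED=(1-\zeta)(1-1/T)\Sigma$. Then
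$$Hu=\underbrace{\zeta\big[(1-\zeta)\mu_y^\top u-\bar z^\top u\big]\mu_y}_{\xi_{\rm I}}+\underbrace{(\mathbb ED)u}_{\xi_{\rm II}}+\underbrace{(D-\mathbb ED)u-\zeta(\mu_y^\top u)\bar z}_{\xi_{\rm III}}.$$

**Term I.** This vector lies in $\Pi$, and its unit marginals have $L^s$ norm $\lesssim\sqrt s\,\zeta Q^2W$. We have
$$\mathbb E[y\xi_{\rm I}]=\zeta(1-\zeta)(q_\star w_\star^\top+w_\star q_\star^\top)u,$$
which is within $O(\kappa B)$ of $g_\star$ by (5). Cauchy–Schwarz and (7) give $\|\mathbb E[(\varrho-y)\xi_{\rm I}]\|\lesssim\kappa B$. By Fact 1, the average of $\varrho\xi_{\rm I}$ differs from its mean by $\lesssim\delta\zeta Q^2W\le\kappa B$.

**Term II.** By Fact 1, (7) and (4), the average of $\varrho$ has magnitude
$$\lesssim\kappa\zeta W/Q+\delta\lesssim\kappa\zeta QW/\sqrt r.$$
By (6) and (5), this term contributes $O(\kappa B)$ inside $\Pi$ and $O(\kappa BQ/r)$ in norm.

**Term III.** Products of subgaussian variables are subexponential. Bernstein's inequality over the tokens therefore gives, for unit $v$,
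$$\|v^\top\xi_{\rm III}\|_{L^s}\lesssim\frac{s(\|u\|+\zeta QW)}{\sqrt T}\lesssim\frac{sQW(r^{-1/2}+\zeta)}{\sqrt T}.$$
Since $\mathbb E[\xi_{\rm III}\mid y]=0$, Cauchy–Schwarz in each direction and (7) give $\|\mathbb E[\varrho\xi_{\rm III}]\|\lesssim\kappa\zeta W^2\le\kappa B$. By Fact 1 and (4), the fluctuation of the average inside $\Pi$ is $\lesssim\delta QW/\sqrt T\le\kappa B$. Its full norm is
$$\lesssim\delta\Delta\,QW(r^{-1/2}+\zeta)\le2\kappa\zeta Q^2W^2/r=2\kappa BQ/r.$$
Adding the three terms and using $r\le Q$ proves the lemma. ∎

For both labels, Lemma 2 yields
$$\mu_y^\top\hat g-r\|\hat g\|\ge(r_\star-r)\|g_\star\|-O(\kappa QB)\ge\alpha^2QB/2.$$
Multiply by $\gamma\eta\zeta$ and apply Lemma 1. This proves Part 1.

### A.4 Third gradient step and de-biasing

Except with probability $4n'Te^{-r^2/2}+4e^{-p}$, all examples in $\mathcal S_3\cup\mathcal S_4$ are $\epsilon$-clean and both batches have mean label at most $\sqrt{2p/n'}\lesssim\kappa W/Q$ in magnitude. Let $v_i$ be the attention feature $\sum_t\phi_tx_t$ of example $i$. Then $\|v_i-\mu_{y_i}\|\le\epsilon\le\kappa(W\wedge1)$, so $\|v_i\|\le3Q$. By (5) and (6), $|\hat w_1^\top v_i|\lesssim\kappa W/Q$. Hence
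$$\hat w_2=\frac1{n'}\sum_{i\in\mathcal S_3}(y_i-\hat w_1^\top v_i)v_i$$
satisfies $\|\hat w_2-w_\star\|\lesssim\kappa W$.

Likewise $b=\hat w_2^\top\bar v$, where the mean feature $\bar v$ over $\mathcal S_4$ satisfies $\|\bar v-q_\star\|\lesssim\kappa W$. An $\epsilon$-clean test example with feature $v$ therefore has
$$y(f_\theta(X)-b)=y\,\hat w_2^\top(v-\bar v)\ge W^2(1-O(\kappa))>0.$$
Part 2 now follows from Part 1. ∎

## B Proof of the lower bound (Theorem 2, Part 1)

### B.1 Two properties of softmax weights

Let $\mathcal E$ be the family of functions $F(h)=e^{\tau^\top h}(\beta_0+\beta^\top h)$ on $\mathbb R^2$. Let $h,h_1,\dots,h_m$ be independent standard Gaussian vectors in $\mathbb R^2$, and fix $R>0$.

Both lemmas below use the following observation. Suppose $F_j\in\mathcal E$ have unit coefficient vectors $(\beta_{0,j},\beta_j)$ and $\|\tau_j\|\to\infty$. Along a subsequence there are an open ball $O$ and $c>0$ such that
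$$\inf_O|F_j|\ge ce^{(R+1)\|\tau_j\|},\qquad\sup_{-O}|F_j|\le\frac1c,\qquad\sup_{\|a\|\le R}\big(|F_j(a)|+\|\nabla F_j(a)\|\big)\le\frac{\|\tau_j\|e^{R\|\tau_j\|}}c.\tag{8}$$
To see this, pass to a subsequence on which $\tau_j/\|\tau_j\|\to v$ and the coefficients converge. Choose $O$ with closure inside $\{h:v^\top h>R+2\}$ and disjoint from the zero set of the limiting affine factor.

**Lemma 3 (Information in one gradient).** *For $\epsilon>0$ there are $c,C>0$, depending only on $R$ and $\epsilon$, such that with probability at least $1-Ce^{-cm}$,*
$$F(a)^2\le(1+\epsilon)\frac2{\sqrt e}\,e^{\|a\|^2/2}\cdot\frac1m\sum_{t=1}^mF(h_t)^2\quad\text{for all }F\in\mathcal E,\ \|a\|\le R.\tag{9}$$

*Proof.* Gaussian tilting gives
$$\mathbb EF(h)^2=e^{2\|\tau\|^2}\big[(\beta_0+2\beta^\top\tau)^2+\|\beta\|^2\big].$$
Put $s=a-2\tau$, so that $\beta_0+\beta^\top a=(\beta_0+2\beta^\top\tau)+\beta^\top s$. For $F\not\equiv0$, Cauchy–Schwarz gives
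$$\frac{F(a)^2}{\mathbb EF(h)^2}\le e^{\|a\|^2/2}\,(1+\|s\|^2)e^{-\|s\|^2/2}\le\frac2{\sqrt e}\,e^{\|a\|^2/2}.\tag{10}$$

We claim that (9) holds with the empirical measure replaced by any probability measure in some weak neighborhood of $\mathcal N(0,I_2)$. Otherwise there are violating triples $(\pi_j,F_j,a_j)$ with $\pi_j\Rightarrow\mathcal N(0,I_2)$. Normalize the coefficient vectors to unit length, and pass to a subsequence on which they and $a_j$ converge. After a further subsequence, one of two cases holds.

- If $\tau_j$ converges, then $F_j\to F\not\equiv0$ locally uniformly. Compactly supported cutoffs show that $\liminf\int F_j^2\,d\pi_j\ge\mathbb EF(h)^2>0$. The violation then contradicts (10).
- If $\|\tau_j\|\to\infty$, then (8) and $\liminf\pi_j(O)>0$ give $F_j(a_j)^2/\int F_j^2\,d\pi_j\to0$, again a contradiction.

The neighborhood contains one defined by finitely many bounded continuous test functions. Apply Hoeffding's inequality to each of them. ∎

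**Lemma 4 (Anti-concentration).** *There is $c=c(R)>0$ such that, for every nonconstant $F\in\mathcal E$ with $L=\sup_{\|a\|\le R}\|\nabla F(a)\|$, every interval of length $cL$ contains $F(h)$ with probability at most $1-c$.*

*Proof.* Otherwise there are $F_j$ and intervals of length $L_j/j$ whose probabilities tend to one. The statement is invariant under rescaling $F_j$. For a contradiction it suffices to find, along a subsequence, two fixed balls whose images under $F_j$ are more than $L_j/j$ apart.

If $\tau_j$ is unbounded, (8) provides the balls $O$ and $-O$. Otherwise assume $\tau_j$ converges. Write $\nabla F_j(h)=e^{\tau_j^\top h}\ell_j(h)$ with $\ell_j$ a nonzero affine map. Rescale so that the coefficients of $\ell_j$ have unit norm, and pass to a subsequence on which they converge. Then $L_j$ is bounded, and $F_j-F_j(0)$ converges locally uniformly to a nonconstant continuous function. Take small balls around two points where this limit differs. ∎

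### B.2 The posterior of the signals

Let $M=[\mu_+,\mu_-]\in\mathbb R^{d\times2}$. Its rows are i.i.d. $\mathcal N(0,G/d)$, where
$$G_{yy'}=Q^2+yy'W^2,\qquad\sum_{y'}G_{yy'}^2=2(Q^4+W^4).$$

We give the learner extra information. Whenever it chooses a pair $(w,q)$, including its final output, select a two-dimensional plane containing that pair. Let $V$ be the sum of all planes so far, so $\dim V\le4K+2$. Reveal $P_VM$ as soon as $V$ is enlarged.

For each example, list the relevant tokens first, and reveal $y$ and all $P_Vx_t$. These determine the space $\mathcal C\subset\mathbb R^T$ of vectors
$$c_t=e^{q^\top x_t}(\beta_0+\beta_1w^\top x_t),\qquad\beta_0,\beta_1\in\mathbb R.$$
Also reveal $P_V^\perp X^\top c$ for all $c\in\mathcal C$. By (1), the learner can reconstruct its gradients from this information.

For $m\ge2$, restriction to the irrelevant coordinates is almost surely injective on $\mathcal C$. Choose a basis $c^{(l)}$ of $\mathcal C$ whose restrictions are orthonormal. The last observation is then equivalent to observing
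$$\Big(\sum_{t\in\mathcal R}c_t^{(l)}\Big)P_V^\perp\mu_y+g_l,$$
where the $g_l$ are independent standard Gaussian vectors on $V^\perp$, conditionally on $M$ and everything revealed earlier. The total precision of these measurements is
$$s=\sum_l\Big(\sum_{t\in\mathcal R}c_t^{(l)}\Big)^2=\max_{0\ne c\in\mathcal C}\frac{(\sum_{t\in\mathcal R}c_t)^2}{\sum_{t\notin\mathcal R}c_t^2}.\tag{11}$$
Let $S_y$ be the sum of these precisions over the examples with label $y$ seen so far. Set $S=\mathrm{diag}(S_+,S_-)$ and $A_y=(GSG)_{yy}/d$.

**Lemma 5.** *Fix $\epsilon>0$. W.h.p., just after the parameters are chosen in each round, and also at the output, $\|P_V\mu_y\|^2\le A_y+\epsilon$ for both $y$.*

*Proof.* Let $\mathcal F$ be all information revealed so far, together with the learner's randomness. Given $\mathcal F$, the rows of $P_V^\perp M$ in an orthonormal basis of $V^\perp$ are independent Gaussians with common covariance
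$$\Omega=(dG^{-1}+S)^{-1}.$$
This follows by induction. Each measurement adds $s$ to the $(y,y)$ entry of the precision matrix of every row. Enlarging $V$ reveals some rows in a rotated basis and leaves the law of the others unchanged. The adaptive choices are functions of information already conditioned on.

Since $I-N\preceq(I+N)^{-1}\preceq I$ for $N\succeq0$, we have $G/d-GSG/d^2\preceq\Omega\preceq G/d$. Therefore
$$\operatorname{tr}\operatorname{Cov}(\mu_y\mid\mathcal F)=(d-\dim V)\,\Omega_{yy}\ge\Lambda-A_y-\Lambda\dim V/d.$$
Because $P_V\mu_y$ is $\mathcal F$-measurable,
$$\|P_V\mu_y\|^2\le\|\mathbb E[\mu_y\mid\mathcal F]\|^2\le A_y+\frac{(4K+2)\Lambda}d+\big(\mathbb E[\|\mu_y\|^2\mid\mathcal F]-\Lambda\big).$$
The middle term is $o(1)$. The last is a centered martingale across rounds, with second moment at most $\operatorname{Var}\|\mu_y\|^2=2\Lambda^2/d=o(1)$. Doob's maximal inequality completes the proof. ∎

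### B.3 Growth of the relevance score

Take $\epsilon$ small enough that $\lambda:=(1+\epsilon)e^\epsilon<1/\nu$. On $[0,\nu]$ define
$$\bar A(x)=-2\log(1-\lambda x),\qquad\text{so that}\qquad\bar A'=2\lambda e^{\bar A/2}.$$
Put $R^2=\bar A(\nu)+2\epsilon$. The following three events hold w.h.p.

1. The conclusion of Lemma 5 holds.
2. Inequality (9) holds for the noise tokens of every example used, projected onto that example's plane. The plane is independent of those tokens, so a union bound applies. It suffices because $\log n_\star=o(m)$.
3. For both $y$ and all $i\le\nu n_\star$,
$$\frac{2\lambda}{n_\star}\sum_{l\le i}\frac{G_{yy_l}^2}{Q^4+W^4}\,e^{\bar A((l-1)/n_\star)/2}\le\bar A(i/n_\star)+\epsilon.\tag{12}$$

For the third event, the fractions inside the sum are i.i.d. in $[0,2]$ with mean one. The expected left side is a lower Riemann sum for $\bar A'$, and its variance is $O(1/n_\star)$. Kolmogorov's maximal inequality gives (12).

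On these events we show by induction that, after $i$ examples,
$$\max_yA_y\le\bar A(i/n_\star)+\epsilon.$$
Suppose this holds for all $i<l$. By Lemma 5 at the start of the round containing example $l$, the projection $a$ of $\mu_{y_l}$ onto that example's plane satisfies
$$\|a\|^2\le\bar A((l-1)/n_\star)+2\epsilon\le R^2.$$
Each ratio in (11) has the form $k^2F(a)^2/\sum_tF(h_t)^2$ with $F\in\mathcal E$. By (9) and the definition of $n_\star$,
$$s_l\le\frac{2\lambda d}{n_\star(Q^4+W^4)}\,e^{\bar A((l-1)/n_\star)/2}.$$
The corresponding bound holds for every earlier example. Since $A_y=\sum_{l'\le l}G_{yy_{l'}}^2s_{l'}/d$, inequality (12) closes the induction.

Lemma 5 at the output now gives $\|P_V\mu_y\|^2\le\bar A(\nu)+2\epsilon$. As $\epsilon\to0$, the right side tends to $2\log\frac1{1-\nu}$. This proves the first claim of Part 1.

### B.4 Test error

Condition on the signals and the training data. Let $a_y$ be the projection of $\mu_y$ onto the output plane. W.h.p. $\|a_y\|\le R$, where now $R^2=2\log\frac1{1-\nu}+1$. Also w.h.p. $\|a_+-a_-\|\le2\|w_\star\|\le4W$.

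On this plane put $F(h)=e^{\hat q^\top h}(\hat w^\top h-\hat b)$ and $Y=\sum_{t=1}^mF(h_t)$. Given label $y$, the prediction has the sign of $kF(a_y)+Y$. Hence
$$1-\mathrm{ERR}\le\tfrac12+\tfrac12\,\mathbb P\big(-kF(a_+)<Y<-kF(a_-)\big).$$
If $F$ is constant, the interval is empty. Otherwise its length is at most $kL\|a_+-a_-\|$, with $L$ as in Lemma 4. That lemma and Fact 3 bound its probability by $C_\nu(1+k(W\wedge1))/\sqrt m$. ∎

## C Proof of the upper bound (Theorem 2, Parts 2 and 3)

### C.1 Gradient calculations

Fix a nonzero function $F(h)=e^{\tau h}(\beta_0+\beta_1h)$ on $\mathbb R$ and a unit vector $u$. At $(w,q)=(u,\tau u)$, equation (1) gives
$$(\beta_0+\beta_1f)\nabla_wf+\beta_1\nabla_qf=\frac1Z\sum_tF(u^\top x_t)\,x_t,\qquad Z=\sum_te^{\tau u^\top x_t}.$$
Let $\psi$ be the average of this vector over $N\ge1$ fresh examples with label $y$, projected onto $u^\perp$. Put $a=u^\top\mu_y$ and $\bar Z(a)=ke^{\tau a}+me^{\tau^2/2}$, and let $h\sim\mathcal N(0,1)$.

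**Lemma 6.** *Conditionally on the signals, the past and the labels,*
$$\bar Z(a)\,\psi=\chi_1\,kF(a)\,P_u^\perp\mu_y+\chi_2\sqrt{m\,\mathbb EF(h)^2/N}\;P_u^\perp g,$$
*where $g\sim\mathcal N(0,I_d)$ and $\mathbb E(\chi_1-1)^2+\mathbb E(\chi_2-1)^2\le C_F/m$. The constant $C_F$ depends only on $F$.*

*Proof.* Condition further on the projections $h_{it}=u^\top z_{it}$. The orthogonal noise components remain independent Gaussians. This gives the representation with
$$\chi_1=\frac1N\sum_i\frac{\bar Z}{Z_i},\qquad\chi_2^2=\frac1N\sum_i\frac{\bar Z^2}{Z_i^2}\,E_i,\qquad E_i=\frac{\sum_tF(h_{it})^2}{m\,\mathbb EF(h)^2}.$$
The ratio $Z_i/\bar Z$ lies between $1$ and $Y_i=m^{-1}\sum_te^{\tau h_{it}-\tau^2/2}$, so $|\bar Z/Z_i-1|\le|Y_i-1|/Y_i$.

Both $Y_i$ and $E_i$ are averages of $m$ i.i.d. variables with mean one and all moments finite. Thus $Y_i-1$ and $E_i-1$ are $O(m^{-1/2})$ in each fixed $L^s$. Jensen's inequality gives $\|1/Y_i\|_{L^s}=O(1)$. By Hölder's and Minkowski's inequalities, $\chi_1-1$ and $\chi_2^2-1$ are $O(m^{-1/2})$ in $L^2$. Finally, $|\chi_2-1|\le|\chi_2^2-1|$. ∎

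### C.2 First stage: Following the optimal curve

Fix $\nu<1$ and an integer $J$. Define
$$A_0=0,\qquad A_{j+1}=A_j+\frac{2\nu}Je^{A_j/2},\qquad s_j=\frac{d\,(A_{j+1}-A_j)}{2(Q^4+W^4)}\asymp\frac d{\Lambda^2}.$$
This is Euler's scheme for $A'=2e^{A/2}$ on $[0,\nu]$, so $A_J\to2\log\frac1{1-\nu}$ as $J\to\infty$. Set
$$\bar a_j=\sqrt{A_j},\qquad\tau_j=\frac{\bar a_j+1}2,\qquad F_j(h)=e^{\tau_jh}(\bar a_j+2-h).$$
Then $F_j(\bar a_j)=2e^{\tau_j\bar a_j}$ and $\mathbb EF_j(h)^2=2e^{2\tau_j^2}$. So $F_j$ attains equality in (10):
$$\frac{F_j(\bar a_j)^2}{\mathbb EF_j(h)^2}=\frac2{\sqrt e}\,e^{A_j/2}.\tag{13}$$

Start with $U_{0,y}=0$ and any fixed unit vectors $u_{0,y}$. Round $j=0,\dots,J-1$ uses $\lfloor\nu n_\star/J\rfloor$ examples. For each label, compute $\psi_{j,y}$ from $F_j$ and $u_{j,y}$, and set
$$\xi_{j,y}=\frac{\bar Z(\bar a_j)}{kF_j(\bar a_j)}\,\psi_{j,y},\qquad U_{j+1,y}=U_{j,y}+\frac{s_j}d\sum_{y'}G_{yy'}\xi_{j,y'},\qquad u_{j+1,y}=\frac{U_{j+1,y}}{\|U_{j+1,y}\|}.$$

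We show by induction that $u_{j,y}^\top\mu_y\to\bar a_j$ in probability. For $j=0$ this holds because $\Lambda/d\to0$. Suppose it holds through round $j$. Each label occurs $(1+o_P(1))\nu n_\star/(2J)$ times per batch. For $l\le j$, Lemma 6 and (13) therefore give
$$\xi_{l,y}=(1+o_P(1))\,P^\perp_{u_{l,y}}\mu_y+(1+o_P(1))\,s_l^{-1/2}P^\perp_{u_{l,y}}g_{l,y},$$
where the $g_{l,y}$ are independent standard Gaussian vectors.

*Signal.* We have $\mu_y^\top\mu_{y'}=G_{yy'}+o_P(\Lambda)$. Projecting off $u_{l,y'}$ changes this by $O_P(\sqrt\Lambda)$, because $u_{l,y'}^\top\mu_{y'}=O_P(1)$. The noise contributes $O_P(\sqrt{\Lambda/s_l})=o_P(\Lambda)$. Hence $\mu_y^\top\xi_{l,y'}=G_{yy'}+o_P(\Lambda)$.

*Norm.* Since $s_l\Lambda/d\to0$, the vector $\sqrt{s_l/d}\,\xi_{l,y}$ is within $o_P(1)$ of $g_{l,y}/\sqrt d$. These finitely many vectors are asymptotically orthonormal.

It follows that both $\mu_y^\top U_{j+1,y}$ and $\|U_{j+1,y}\|^2$ converge in probability to
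$$\sum_{l\le j}\frac{s_l}d\sum_{y'}G_{yy'}^2=A_{j+1}.$$
This closes the induction. Taking $J$ large proves Part 2. ∎

### C.3 Second stage: Recovering the signals

Let $L=L(\epsilon)\ge1$ be a constant chosen below. By Part 2 with $\nu$ close to one, at most $n_\star$ examples give unit vectors with relevance scores at least $L$ w.h.p. The two labels are now treated in parallel, so we fix $y$, write $\mu=\mu_y$, and call its starting vector $u_0$.

For $j=0,\dots,J'$ with $J'=\lceil\log_2\Lambda\rceil$, take a batch of $\lceil2^{-j}\epsilon n_\star/8+\log d\rceil$ examples. Compute $\psi$ with $u=u_j$ and $F(h)=e^h$, and set $u_{j+1}=\psi/\|\psi\|$. These rounds use at most $\epsilon n_\star/4+O(\log^2d)$ examples.

Write $a_j=u_j^\top\mu$ and $\mu_j^\perp=\mu-a_ju_j$. In each round, except with probability $O(d^{-1/8}+1/m)$:

- at least a quarter of the batch has label $y$;
- the factors $\chi_1,\chi_2$ of Lemma 6 lie in $[1/2,2]$;
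- its Gaussian vector satisfies $\|g\|\le2\sqrt d$ and $|g^\top\mu_j^\perp|\le d^{1/4}\|\mu_j^\perp\|$.

These follow from Hoeffding's and Chebyshev's inequalities. Since $J'=O(\log d)=o(m)$, they hold in all rounds w.h.p. Using $md/(k^2n_\star)\le\Lambda^2$, Lemma 6 then shows that $u_{j+1}$ is a positive multiple of
$$\mu_j^\perp+\sigma_j\frac{P_{u_j}^\perp g}{\sqrt d},\qquad0\le\sigma_j\le C_0\,\epsilon^{-1/2}\Lambda\,2^{j/2}e^{-a_j},\tag{14}$$
where $C_0$ is absolute. Choose $L$ so that $C_0\epsilon^{-1/2}\sqrt x\,e^{-x}\le1/(16x)$ for all $x\ge L$.

Suppose $2^jL\le a_j\le\Lambda^{1/4}$. Then $\sigma_j\le\Lambda/(16a_j)$ and $\|\mu_j^\perp\|^2=(1+o(1))\Lambda$. Also $\sigma_jd^{-1/4}=o(\sqrt\Lambda)$, because $\Lambda^2=o(d)$. For large $d$,
$$a_{j+1}\ge\frac{\|\mu_j^\perp\|^2-\sigma_jd^{-1/4}\|\mu_j^\perp\|}{\|\mu_j^\perp\|+2\sigma_j}\ge\frac{\Lambda/2}{\Lambda/(4a_j)}=2a_j.$$
So there is a first $j\le J'$ with $a_j>\Lambda^{1/4}$, and it satisfies $a_j\ge2^jL$. At that index, (14) gives $\sigma_j=O(\Lambda\sqrt{a_j}\,e^{-a_j})=o(1)$. Hence $\mu$ is within $2\sigma_j=o(1)$ of
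$$\mathcal U=\mathrm{span}(u_0,\dots,u_{J'+1}).$$

Now take $\lceil\epsilon n_\star/4\rceil$ further examples at $q=0$. Averaging $\zeta^{-1}\nabla_wf$ over the $N$ examples with label $y$ gives
$$\xi=\mu+\sqrt{m/(k^2N)}\;g,\qquad m/(k^2N)=O_P(\Lambda^2/d)=o_P(1),$$
with $g$ standard Gaussian and independent of $\mathcal U$. Set $\tilde\mu_y=P_{\mathcal U}\xi$. Since $\dim\mathcal U=O(\log\Lambda)$, we get $\|\tilde\mu_y-\mu_y\|^2=o_P(\log\Lambda)$. This proves the first claim of Part 3.

### C.4 Finishing the proof

Suppose $Q^2\ge(2+\epsilon)\log T$, and let $\epsilon_d>0$ be the prescribed accuracy. The vector $\tilde\mu_y$ has relevance score $(1-o_P(1))\sqrt\Lambda$. W.h.p. this exceeds $r+1$ for $r=\sqrt{(2+\epsilon/2)\log T}$.

Take $\lceil\log d\rceil$ more examples, using a sufficiently large multiple of $\tilde\mu_y/\|\tilde\mu_y\|$ as the prompt for label $y$. Both labels occur w.h.p. Let $\hat\mu_y$ be the gradient $\nabla_wf$ on the first example with label $y$. Lemma 1 gives $\|\hat\mu_y-\mu_y\|\le\epsilon_d$ w.h.p. Therefore
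$$\tilde q=\frac{\hat\mu_++\hat\mu_-}2,\qquad\hat w=\frac{\hat\mu_+-\hat\mu_-}2$$
are within $\epsilon_d$ of $q_\star$ and $w_\star$. In total we have used at most $(1+\epsilon/2+o(1))n_\star$ examples and $O(\log\Lambda)$ rounds.

The relevance scores of $q_\star$ are $Q+O_P(\sqrt{\Lambda/d})=Q+o_P(1/Q)$. After decreasing $\epsilon_d$, the same holds for $\tilde q$, and $\epsilon_d=o(W)$. Output $\hat w$, a sufficiently large multiple $\hat q$ of $\tilde q$, and $\hat b=\hat w^\top\tilde q$. By Lemma 1 with $r=Q-1/Q$, a test example is $\epsilon_d$-clean except with probability
$$2Te^{-r^2/2}\le6Te^{-Q^2/2}.$$
On a clean example,
$$y(f_\theta(X)-\hat b)\ge\|w_\star\|^2-3\epsilon_d\|w_\star\|-2\epsilon_d^2>0.$$
This proves Part 3. ∎

*Proof of Remark 1.* Run each round twice on fresh batches, once with each parameter value, and keep only the examples with the matching label. This doubles the sample size. If $W=o(Q)$, every entry of $G$ is $(1+o(1))\Lambda$. We may then use $u_{j,+}$ for both labels in C.2, and the same induction gives $u_{j,+}^\top\mu_y\to\bar a_j$ for both $y$. Only the later stages need doubling, and they can be run with half the budget. ∎

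## D Useful facts

**Fact 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in a $D$-dimensional Euclidean space, with $\|v^\top\xi_1\|_{L^s}\le K_0s^{3/2}$ for all unit $v$ and all $s\ge2$. If $p\ge2$ and $n\ge p^2$, then with probability at least $1-e^{-p}$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\lesssim K_0\sqrt{Dp/n}.$$

*Proof.* Theorem 3.1 of [13], with Orlicz exponent $2/3$, shows that each coordinate of the centered sum exceeds $CK_0(\sqrt{nx}+x^{3/2})$ in magnitude with probability at most $2e^{-x}$, for all $x>0$. Its $L^p$ norm is therefore $\lesssim K_0(\sqrt{np}+p^{3/2})\lesssim K_0\sqrt{np}$. Apply Minkowski's inequality in $L^{p/2}$ to the squared Euclidean norm, and then Markov's inequality. ∎

**Fact 2** ([14]). *Under Assumption 1.a, $\mathbb P(\|z\|^2>d+2\sqrt{dx}+2x)\le e^{-x}$ for all $x>0$. In particular, $\mathbb P(\|z\|>\sqrt d+r)\le e^{-r^2/2}$.*

**Fact 3** (Kolmogorov–Rogozin inequality [15]). *Let $\xi_1,\dots,\xi_m$ be independent real random variables. Suppose each lies in any given interval of length $\ell$ with probability at most $1-c$. Then their sum lies in any given interval of length $\ell'\ge\ell$ with probability at most $C\ell'/(\ell\sqrt{cm})$, where $C$ is absolute.*
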